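\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\is}{is}
\DontPrintSemicolon

\title{A Dichotomy for Minimizing Opinion-Based Quantities\\ of the Friedkin--Johnsen Model by Adding Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

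\begin{abstract}
We determine which opinion-based quantities of the Friedkin--Johnsen (FJ) model can be reduced near-optimally by adding $k$ edges from a given candidate set $E_C$ to an unweighted undirected graph on $n$ nodes. We treat every quantity $s^\top h(\Om)s$, where $s$ is the vector of internal opinions, $\Om$ is the forest matrix, and $h$ is a fixed real-analytic function on $[0,1]$. If neither $h$ nor $-h$ is operator monotone, it is NP-hard to distinguish instances in which $k$ candidates lower the quantity by a constant times $n$ from instances in which every nonempty set of candidates raises it. This case includes polarization, disagreement, controversy, internal conflict, and every unequally weighted sum of polarization and disagreement. If $-h$ is operator monotone, no edge ever helps. In the remaining case, a total of $O(\epsilon^{-2}\log(2|E_C|/k))$ partial rooted forests yields an expected decrease of at least $(1-O(1/\delta))\OPT-\epsilon k$ on graphs of minimum degree $\delta\ge1$, and a loss of order $1/\delta$ is NP-hard to avoid. For the polarization--disagreement index the ratio is $(\delta+2)/(\delta+6)$, which is at least $1/3$ on every graph.
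\end{abstract}

\section{Introduction}

A social platform cannot set the beliefs of its users, but it can suggest whom they connect to. The effect of such suggestions is usually studied in the Friedkin--Johnsen (FJ) model~\cite{FJ,BKO}, where each user balances a private opinion against the opinions of her neighbors. The equilibrium is summarized by quantities such as polarization, disagreement, controversy and internal conflict, and one asks for $k$ new edges that make a chosen quantity small.

All of these quantities can be estimated quickly~\cite{XBZ,NDP}. Sun, Sun, Zhou and Zhang~\cite{SSZZ} introduced partial rooted forests as a common tool for estimating and optimizing them. They estimate five quantities, but choose edges for only one objective, the sum of polarization and disagreement (the P-D index). Their algorithm draws a new batch of forests for each of the $k$ edges, and its guarantee concerns individual marginal gains. They close by asking for methods that handle other nonlinear objectives. The question matters because the P-D index is used largely for convenience. R\'acz and Rigobon~\cite{RR} argue that it does not capture polarization itself, for which they give heuristics.

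We answer this question for edge additions from a candidate set, in unweighted undirected graphs. Our results cover every quantity $s^\top h(\Om)s$ with $h$ fixed and real-analytic on $[0,1]$. As in~\cite{ZBZ,SSZZ}, a solution is measured by the decrease it achieves. Our contributions are the following.
\begin{itemize}[leftmargin=12pt]
\item We prove that operator monotonicity is the exact boundary of approximability. If neither $h$ nor $-h$ is operator monotone, it is NP-hard to decide whether any set of candidates helps, even when the alternative is a decrease linear in $n$. Among all linear combinations of the five standard quantities, only multiples of the P-D index (up to constants that do not depend on the edges) escape this hardness.
\item For operator monotone $h$, we choose all $k$ edges with $O(\epsilon^{-2}\log(2|E_C|/k))$ partial rooted forests, whose absorption rates are drawn from a distribution determined by $h$. On graphs of minimum degree $\delta\ge1$ the expected decrease is at least $(1-O(1/\delta))\OPT-\epsilon k$. For the P-D index this saves a factor $k$ in the number of forests used in~\cite{SSZZ}, and gives an absolute approximation ratio.
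\item We show that a loss of order $1/\delta$ is NP-hard to avoid for every nonconstant operator monotone $h$. In particular, unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time ratio for the P-D index is $1-\Theta(1/\delta)$.
\item We show that changing opinions behaves differently. Polarization, disagreement and controversy can each be minimized by setting $k$ internal opinions to zero, with expected additive error $(\epsilon+2/(\delta+2))k$, in time that does not depend on the number of edges.
\end{itemize}

\section{Related Work}

Opinion-based quantities have been computed with Laplacian solvers~\cite{XBZ}, random walks~\cite{NDP,FLP} and random forests~\cite{SZ,SSZZ}. The forest methods rest on Wilson's algorithm~\cite{Wi}. Random walks have also been used to supply stochastic updates for interventions in network games~\cite{ZPA}.

Musco, Musco and Tsourakakis~\cite{MMT} introduced the P-D index and showed that it is convex in the edge weights. Wang and Kleinberg~\cite{WK} use the resulting fractional program as a benchmark for link recommendation. Zhu, Bao and Zhang~\cite{ZBZ} posed the discrete problem and analyzed the greedy algorithm, with a ratio bounded through spectral parameters of the instance. Edge modifications for other quantities were studied by Chen, Lijffijt and De Bie~\cite{CLD}, and by R\'acz and Rigobon~\cite{RR}, who showed that polarization is neither monotone nor convex in the weights. Setting $k$ opinions to zero was studied in~\cite{MTT,ZZ}; the latter paper obtains a $1-1/e-\epsilon$ fraction of the best decrease for two supermodular objectives.

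Hardness results are known for changing opinions~\cite{MTT,TNG}, changing stubbornness~\cite{RST}, moving the median opinion by adding edges~\cite{BBPC}, and an intervention in a nonlinear variant of the model~\cite{Mi}. We know of no earlier hardness of approximation for adding edges to reduce the quantities considered here, and of no classification of them.

Several of our tools are standard. The theory of operator monotone functions is due to L\"owner~\cite{Lo,Bh}. Our algorithm combines entropic mirror ascent~\cite{Sh}, pivotal sampling~\cite{DT}, and rounding of a Boolean relaxation of the kind used in sparse ridge regression~\cite{PWE}. The reduction uses expanders to enforce consistency~\cite{PY} and a double cover to simulate signed edges~\cite{Gr}. The main new step converts an arbitrary failure of L\"owner's condition into a family of hard unweighted graphs.

\section{Preliminaries}

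\subsection{Graph and Laplacian Matrix}
Throughout, $\G=(V,E)$ is a simple unweighted undirected graph with $n$ nodes, degrees $d_u$, neighborhoods $N_u$ and Laplacian $L$. The candidate set is $E_C\subseteq\binom V2\setminus E$, and $S$ is the set of its endpoints. For $e=\{u,v\}\in E_C$ let $b_e$ be the difference of the unit vectors of $u$ and $v$, and let $B$ have rows $b_e^\top$.

For $w\in[0,1]^{E_C}$ put $W=\diag(w)$. The graph $\G+w$ gives each candidate $e$ the weight $w_e$ and has Laplacian $L_w=L+B^\top WB$. We identify a set $T\subseteq E_C$ with its indicator vector.

Transposes never include complex conjugation. If $X$ and $X+Y$ are invertible matrices, then
\begin{equation}\label{eq:res}
X^{-1}-(X+Y)^{-1}=X^{-1}\big[Y-Y(X+Y)^{-1}Y\big]X^{-1}.
\end{equation}
Running times count arithmetic operations, random draws, dictionary operations, and queries for a degree, an opinion or a random neighbor at unit cost.

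\subsection{Friedkin--Johnsen Model}
The internal opinions form a vector $s\in[0,1]^n$. The expressed opinions at equilibrium are $z=\Om s$, where $\Om=(\Id+L)^{-1}$ is the forest matrix~\cite{BKO}. We also need the model in which every node has stubbornness $q>0$. Write
\[
R_q(w)=(q\Id+L_w)^{-1},\qquad R_q=R_q(0).
\]
The matrix $qR_q(w)$ is symmetric, nonnegative and stochastic, and $R_1=\Om$.

Let $R=R_q(w)$, and let $a_{uv}\le1$ and $d_u^w$ be the weights and weighted degrees of $\G+w$. Then $(q+d_u^w)R_{uu}=1+\sum_{v\ne u}a_{uv}R_{vu}\le1+1/q-R_{uu}$. Hence
\begin{equation}\label{eq:diag}
R_q(w)_{uu}\le\frac{1+1/q}{q+1+d_u^w}.
\end{equation}
For $q=1$ and $w=0$ this is the bound $\Om_{uu}\le2/(2+d_u)$ of~\cite{SZ}.

\section{Partial Rooted Forest Sampling on Augmented Graphs}

\subsection{Absorbing Random Walk}
In one step from a node $u$ of $\G+w$, the walk with rate $q$ is absorbed at $u$ with probability $q/(q+d_u^w)$, and moves to $v$ with probability $a_{uv}/(q+d_u^w)$. A walk started at $u$ makes $(q+d_v^w)R_q(w)_{uv}$ steps from $v$ on average, so it is absorbed at $v$ with probability $qR_q(w)_{uv}$.

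In $\G$ itself, the expected number of steps of a walk started at $u$ is
\[
\ell_q(u)=1+\sum_v(R_q)_{uv}d_v .
\]
This is at most $1+\max_vd_v/q$, and its average over $u$ is $1+2|E|/(nq)$. It does not increase with $q$. Define
\[
\cost_q(S)=\min\Big\{n,\ \sum_{u\in S}\ell_q(u)\Big\}.
\]

\subsection{Partial Rooted Forest Sampling}
A partial rooted forest $\phi$ from $S$ is built as in~\cite{SSZZ}. From each node of $S$ in turn, run the walk until it is absorbed or meets the current forest, and add its loop erasure to the forest. Nodes at which walks are absorbed become roots. Let $r_\phi(u)$ be the root of the tree containing $u$.

In~\cite{SSZZ} the sampling time is bounded by the expected size of $\phi$. That bound overlooks erased loops. On the complete graph with $|S|=2$ and $q=1$, the first walk takes $n$ steps on average, while $\phi$ has expected size $O(\sqrt n)$~\cite{MM}. We use the following bound instead.

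\begin{lemma}\label{le:forest}
Let $S\subseteq V$ contain all endpoints of $E_C$, and let $\phi$ be sampled from $S$ in $\G+w$ with rate $q$. Then $\Pr[r_\phi(u)=v]=qR_q(w)_{uv}$ for all $u\in S$ and $v\in V$. The expected number of steps is at most $(1+1/q)\cost_q(S)$.
\end{lemma}

\begin{proof}
The procedure is an initial part of Wilson's algorithm. Neither the final spanning forest nor the number of steps made from each node depends on the order in which that algorithm processes the nodes~\cite{Wi}. Processing $u$ first gives the law of its root. It also shows that the expected number of steps made from any node $u$ is at most $(q+d_u^w)R_q(w)_{uu}$, which is at most $1+1/q$ by~\eqref{eq:diag}. This gives the bound $(1+1/q)n$.

For the other bound, charge each maximal run of steps made from outside $S$ to the preceding step, which is made from some $u\in S$. Outside $S$ the transition probabilities are those of $\G$. Given the past, the run charged to a step from $u$ therefore has expected length at most $\sum_{v\in N_u}\ell_q(v)/(q+d_u)=\ell_q(u)-1$. The total is at most $(1+1/q)\sum_{u\in S}\ell_q(u)$.
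\end{proof}

\section{Classification of Opinion-Based Quantities in the FJ Model}

\subsection{Definitions of Opinion-Based Quantities}
A \emph{profile} is a function $h:[0,1]\to\mathbb R$ that extends holomorphically to a complex neighborhood of $[0,1]$. It defines the quantity $Q_h(\G)=s^\top h(\Om)s$. The five quantities of~\cite{SSZZ} have polynomial profiles:
\begin{center}
\begin{tabular}{lll}
\hline
Quantity & Definition & Profile $h(t)$\\ \hline
Polarization $P$ & $\sum_u(z_u-\one^\top z/n)^2$ & $t^2$\\
Disagreement $D$ & $\sum_{\{u,v\}\in E}(z_u-z_v)^2$ & $t-t^2$\\
Internal conflict $I$ & $\sum_u(z_u-s_u)^2$ & $(1-t)^2$\\
Controversy $C$ & $\sum_uz_u^2$ & $t^2$\\
Disagreement-controversy $DC$ & $D+C$ & $t$\\ \hline
\end{tabular}
\end{center}
For $P$ we have dropped the term $-(\one^\top s)^2/n$, which does not depend on the edges. With the same convention the P-D index $P+D$ has profile $t$.

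\begin{tcolorbox}[boxrule=1pt]
\begin{problem}[Quantity Minimization by Edges, EdgeMin]\label{pr:edge}
Fix a profile $h$. Given $\G$, $s$, $E_C$ and an integer $1\le k\le|E_C|$, find $T\subseteq E_C$ with $|T|\le k$ that maximizes
\[
f_h(T)=Q_h(\G)-Q_h(\G+T).
\]
The maximum is denoted by $\OPT$.
\end{problem}
\end{tcolorbox}

For $h(t)=t$ this is the problem PDMin of~\cite{ZBZ,SSZZ}. A profile is \emph{operator monotone} if $0\preceq X\preceq Y\preceq\Id$ implies $h(X)\preceq h(Y)$, for symmetric matrices of every size. The following is our main result.

\begin{theorem}\label{th:main}
Fix a profile $h$. Exactly one of three cases holds, with constants depending only on $h$.
\begin{enumerate}[label=(\roman*),leftmargin=20pt]
\item $-h$ is operator monotone. Then $\OPT=0$ on every instance.
\item $h$ is operator monotone and nonconstant. Then there are $c_1,c_2,q_0>0$ with the following properties.
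\begin{enumerate}[label=(\alph*)]
\item Let $\epsilon\in(0,1)$, and let all nodes of $S$ have degree at least $\delta\ge0$. A randomized algorithm, given samples from a fixed distribution determined by $h$, returns $k$ edges $T$ with
\[
\Ex f_h(T)\ge\frac{\OPT-\epsilon k}{1+c_1/(\delta+1)}
\]
in expected time $O\big(\epsilon^{-2}\log(2|E_C|/k)\,(|E_C|+\cost_{q_0}(S))\big)$.
\item For every fixed integer $\delta\ge1$, it is NP-hard to find a feasible $T$ with $f_h(T)\ge(1-c_2/\delta)\OPT-c_2k/\delta$ on graphs of minimum degree at least $\delta$.
\end{enumerate}
\item Neither $h$ nor $-h$ is operator monotone. Then there is $\epsilon_0>0$ such that, for every fixed $\delta$, the following two cases are NP-hard to distinguish on graphs of minimum degree at least $\delta$ and bounded maximum degree:
\begin{itemize}
\item some $T\subseteq E_C$ with $|T|=k$ has $f_h(T)\ge\epsilon_0(n+k)$;
\item every nonempty $T\subseteq E_C$ has $f_h(T)<0$.
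\end{itemize}
\end{enumerate}
\end{theorem}

Case (i) holds because adding edges decreases $\Om$ in the order $\preceq$. Part (ii)(a) is proved in Section~\ref{sec:edge}, case (iii) in Section~\ref{sec:nonmon}, and part (ii)(b) in Section~\ref{sec:mon}.

\subsection{Representing Opinion-Based Quantities}
Every quantity is a mixture of the forms $s^\top R_qs$, provided that complex values of $q$ and complex coefficients are allowed. Operator monotonicity means that positive ones suffice. We need a version of L\"owner's theorem that tests this at odd integers only, because those values can be realized in unweighted graphs. The proof is in the appendix.

\begin{lemma}\label{le:rep}
For every profile $h$ there is a finite complex measure $\mu$ on a compact set $\mathcal K\subset\mathbb C\setminus(-\infty,0]$ such that
\begin{equation}\label{eq:rep}
h\Big(\frac1{1+\lambda}\Big)=h(0)+\int\frac{d\mu(q)}{q+\lambda}\qquad(\lambda\ge0).
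\end{equation}
For $j\ge1$ let $\lambda_j=2j+1$. The numbers $\Gamma_{ij}=\int\frac{d\mu(q)}{(q+\lambda_i)(q+\lambda_j)}$ are real and depend only on $h$. The following are equivalent:
\begin{enumerate}[label=(\arabic*),leftmargin=20pt]
\item $h$ is operator monotone;
\item $(\Gamma_{ij})_{i,j\le p}$ is positive semidefinite for every $p$;
\item $\mu$ can be chosen nonnegative and supported in an interval $[q_0,q_1]\subset(0,\infty)$.
\end{enumerate}
\end{lemma}

The matrix $R_q(w)$ is defined for all $q\in\mathcal K$. Put
\begin{equation}\label{eq:F}
F_q(w)=s^\top\big(R_q-R_q(w)\big)s,\qquad F(w)=\int F_q(w)\,d\mu(q).
\end{equation}
By~\eqref{eq:rep}, $f_h(T)=F(T)$.

\begin{corollary}\label{co:five}
Every polynomial profile of degree at least two falls under Theorem~\ref{th:main}(iii). Hence $a_1P+a_2D+a_3I+a_4C+a_5DC$ falls under (iii) exactly when $a_1-a_2+a_3+a_4\ne0$. In particular this holds for $P$, $D$, $I$ and $C$, and for $a_1P+a_2D$ whenever $a_1\ne a_2$.
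\end{corollary}

\begin{proof}
By~\eqref{eq:rep}, the Taylor coefficient of $t^{2j+1}$ in $h$ is $\int(1-q)^{2j}d\mu$. If $\mu\ge0$ and this coefficient vanishes for some $j\ge1$, then $\mu$ is concentrated at $q=1$ and $h$ is affine. The same argument applies to $-h$. Conversely, for affine $h$ one of $\pm h$ is operator monotone. The table gives the coefficient of $t^2$.
\end{proof}

\section{Partial Forest Sampling for Optimization Problems in the FJ Model}

Both algorithms in this section maximize a concave function on
\[
\mathcal W=\Big\{w\in[0,1]^M:\sum_ew_e=k\Big\}
\]
and round the result. We assume $k<M$, since otherwise there is nothing to choose. The next two lemmas are standard in substance and are proved in the appendix.

\begin{lemma}[Mirror ascent]\label{le:mirror}
Let $F$ be concave and differentiable on $\mathcal W$, and let $\Lambda>0$. Suppose that at any $w$ we can draw a vector $g$ with $\|g\|_\infty\le1$ and $\Ex g=\nabla F(w)/\Lambda$. Put $\eta=\sqrt{\ln(M/k)/l}$. For $t=1,\dots,l$ set
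\begin{equation}\label{eq:step}
w^t_e=\min\Big\{1,\ \chi_t\exp\Big(\eta\sum_{i<t}g^i_e\Big)\Big\},
\end{equation}
with $\chi_t$ chosen so that $w^t\in\mathcal W$, and draw $g^t$ at $w^t$. Each $w^t$ takes $O(M)$ time to compute, and the average $\bar w$ of the iterates satisfies
\[
\Ex F(\bar w)\ge\max_{\mathcal W}F-2\Lambda k\sqrt{\ln(M/k)/l}.
\]
\end{lemma}

\begin{lemma}[Pivotal sampling]\label{le:pivot}
Given $w\in\mathcal W$, one can draw in $O(M)$ time a vector $X\in\{0,1\}^M$ with exactly $k$ ones such that $\Ex X=w$ and $\Cov(X)\preceq\diag(w)$.
\end{lemma}

\subsection{Minimizing Operator Monotone Quantities by Adding Edges}\label{sec:edge}
Let $h$ be operator monotone and nonconstant, and take $\mu\ge0$ on $[q_0,q_1]$ from Lemma~\ref{le:rep}. Let $M=|E_C|$, let every node of $S$ have degree at least $\delta$, and put
\[
\Lambda=\int q^{-2}d\mu(q),\qquad\rho=\frac{2(1+1/q_0)}{q_0+1+\delta}.
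\]

Fix $q\in[q_0,q_1]$. The form $s^\top R_q(w)s=\max_x\{2s^\top x-x^\top(q\Id+L_w)x\}$ is convex in $w$, so $F_q$ is concave. Its partial derivatives are
\begin{equation}\label{eq:grad}
\partial_eF_q(w)=\big(b_e^\top R_q(w)s\big)^2\ge0.
\end{equation}
Thus $F$ is concave and nondecreasing, and $\OPT\le\max_{\mathcal W}F$.

Let $y=BR_qs$ and $K=BR_qB^\top\succeq0$. We claim that
\begin{equation}\label{eq:var}
F_q(w)=\max_{\xi}\big\{2y^\top W\xi-\xi^\top W\xi-(W\xi)^\top K(W\xi)\big\}.
\end{equation}
Indeed, $R_q-R_q(w)=R_qB^\top WBR_q(w)$. Hence $\xi=BR_q(w)s$ satisfies $\xi+KW\xi=y$, so it is a stationary point of the concave function in braces. The same identity shows that at this point
\begin{equation}\label{eq:opt}
y^\top W\xi=\xi^\top W\xi+(W\xi)^\top K(W\xi)=F_q(w),
\end{equation}
which proves the claim.

\begin{lemma}\label{le:round}
If $X$ is drawn from $w\in\mathcal W$ by Lemma~\ref{le:pivot}, then $\Ex F(X)\ge F(w)/(1+\rho)$.
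\end{lemma}

\begin{proof}
Fix $q$. Since $R_q$ is nonnegative,~\eqref{eq:diag} gives $K_{ee}\le(R_q)_{uu}+(R_q)_{vv}\le\rho$ for $e=\{u,v\}$. Let $\xi$ be the maximizer above and $\Xi=\diag(\xi)$. Then
\[
\tr\big(\Xi K\Xi\Cov(X)\big)\le\sum_ew_e\xi_e^2K_{ee}\le\rho F_q(w).
\]
Use $\theta\xi$ as a test vector in~\eqref{eq:var} at the point $X$, and take expectations. By~\eqref{eq:opt},
\[
\Ex F_q(X)\ge2\theta F_q(w)-\theta^2\Big[F_q(w)+\tr\big(\Xi K\Xi\Cov(X)\big)\Big]\ge\big(2\theta-\theta^2(1+\rho)\big)F_q(w).
\]
Take $\theta=1/(1+\rho)$ and integrate against $\mu$.
\end{proof}

The gradient~\eqref{eq:grad} is the square of a linear expression, so two independent forests estimate all its coordinates without bias. This leads to Algorithm~\ref{alg:edge}.

\begin{algorithm}[ht]
\caption{\textsc{PF-EdgeMin}$(\G,s,E_C,k,\epsilon)$}\label{alg:edge}
\KwIn{Graph $\G$, opinions $s$, candidates $E_C$, budget $k<|E_C|$, accuracy $\epsilon$}
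\KwOut{A set $T$ of $k$ candidates}
$l\leftarrow\lceil4\Lambda^2\epsilon^{-2}\ln(|E_C|/k)\rceil$\;
\For{$t\leftarrow1$ \KwTo $l$}{
Compute $w^t$ by~\eqref{eq:step}, and draw $q$ from the distribution $q^{-2}d\mu(q)/\Lambda$\;
Sample independent partial rooted forests $\phi,\phi'$ from $S$ in $\G+w^t$ with rate $q$\;
\ForEach{$e=\{u,v\}\in E_C$}{$g^t_e\leftarrow(s_{r_\phi(u)}-s_{r_\phi(v)})(s_{r_{\phi'}(u)}-s_{r_{\phi'}(v)})$\;}
}
\Return the set $T$ drawn from $\bar w=\frac1l\sum_tw^t$ by pivotal sampling\;
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $h$ be operator monotone and nonconstant, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg:edge} returns $T$ with $\Ex f_h(T)\ge(\OPT-\epsilon k)/(1+\rho)$. It samples $2l$ partial rooted forests and runs in expected time $O\big(l(|E_C|+\cost_{q_0}(S))\big)$.
\end{theorem}

\begin{proof}
We have $|g_e^t|\le1$. Given $q$ and $w^t$, Lemma~\ref{le:forest} and~\eqref{eq:grad} show that $g_e^t$ has mean $q^2\partial_eF_q(w^t)$. Averaging over $q$ gives $\partial_eF(w^t)/\Lambda$. Lemma~\ref{le:mirror} now yields $\Ex F(\bar w)\ge\OPT-\epsilon k$, and Lemma~\ref{le:round} gives the guarantee.

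In each round, alias tables for the weighted candidate edges are built in $O(|E_C|)$ time. After that a step in $\G+w^t$ takes constant time, and Lemma~\ref{le:forest} bounds the number of steps.
\end{proof}

This proves Theorem~\ref{th:main}(ii)(a). For the P-D index, $\mu$ is the unit mass at $q=1$, so $\Lambda=1$ and $\rho=4/(\delta+2)$.

\begin{corollary}\label{co:pd}
For PDMin with all candidate endpoints of degree at least $\delta\ge0$, Algorithm~\ref{alg:edge} has expected decrease at least $\frac{\delta+2}{\delta+6}(\OPT-\epsilon k)$. With exact gradients, an expected decrease of at least $\frac{\delta+2}{\delta+6}(1-\epsilon)\OPT$ is reached in time polynomial in $n$ and $1/\epsilon$.
\end{corollary}

\begin{proof}
Only the second claim remains. Let $Y=\|y\|_\infty$. By~\eqref{eq:var} we have $F(w)\le kY^2$ on $\mathcal W$, so we may assume $Y>0$. Also $\OPT\ge\max_ey_e^2/(1+K_{ee})\ge Y^2/3$. Cauchy--Schwarz and~\eqref{eq:opt} give
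\[
|\xi_e|=|y_e-(KW\xi)_e|\le Y+\sqrt{2F(w)},
\]
and hence $\partial_eF(w)=\xi_e^2\le6kY^2$. Apply Lemma~\ref{le:mirror} with $\Lambda=6kY^2$. Its error is at most $36k^2\OPT\sqrt{\ln(M/k)/l}$, which is at most $\epsilon\OPT$ for polynomial $l$. Finish with Lemma~\ref{le:round}.
\end{proof}

\subsection{Minimizing Quadratic Quantities by Changing Opinions}
The opinion minimization problem of~\cite{SSZZ} has a linear objective. Its quadratic version is the following.

\begin{tcolorbox}[boxrule=1pt]
\begin{problem}[Quantity Minimization by Opinions]\label{pr:node}
Fix $Q\in\{P,D,C,DC\}$. Given $\G$, $s$ and $1\le k\le n$, choose exactly $k$ nodes and set their internal opinions to $0$ so that $Q$ is minimized.
\end{problem}
\end{tcolorbox}

\begin{theorem}\label{th:node}
Let $\G$ have minimum degree $\delta$ and let $\epsilon\in(0,1)$. Problem~\ref{pr:node} can be solved with expected additive error at most $\epsilon k+2k/(\delta+2)$ in expected time $O(n\epsilon^{-2}\log(2n/k))$.
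\end{theorem}

\begin{proof}
For opinions $x$ we have $Q=x^\top Ax$, where $A$ is $\Om^2-\one\one^\top/n$, $\Om-\Om^2$, $\Om^2$ or $\Om$. In each case $0\preceq A\preceq\Om$. Put $x_u=(1-w_u)s_u$ and $F(w)=-x^\top Ax$. This function is concave, and $\partial_uF=2s_u(Ax)_u$.

Sample two independent forests $\phi,\phi'$ from $S=V$ in $\G$ with rate $1$. By Lemma~\ref{le:forest} this takes $O(n)$ expected time, and
\[
\Ex\,x_{r_\phi(u)}=(\Om x)_u,\qquad\Ex\,x_{r_{\phi'}(r_\phi(u))}=(\Om^2x)_u .
\]
So $(Ax)_u$ has an unbiased estimator with values in $[-1,1]$, and Lemma~\ref{le:mirror} applies with $\Lambda=2$. The expected loss from rounding $\bar w$ by Lemma~\ref{le:pivot} is
\[
\tr\big(\diag(s)A\diag(s)\Cov(X)\big)\le\sum_u\bar w_u\Om_{uu}\le\frac{2k}{\delta+2}.\qedhere
\]
\end{proof}

\section{Hardness of Adding Edges in the FJ Model}

Both reductions start from the same problem. Let $\is(H)$ be the independence number of a graph $H$. There is a rational $\gamma\in(0,1/2)$ such that, for graphs $H$ with $3n_0$ nodes and maximum degree at most $6$, it is NP-hard to distinguish
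\begin{equation}\label{eq:gap}
\is(H)=n_0\qquad\text{from}\qquad\is(H)\le(1-2\gamma)n_0 .
\end{equation}
This is the gap version of 3SAT with five occurrences per variable~\cite{Fe}, after the usual reduction that makes each clause a triangle and joins contradictory literals.

\subsection{Quantities That Are Not Operator Monotone}\label{sec:nonmon}
We first pass to a bilinear problem in which, in the negative case, every nonzero choice does harm. The proof is in the appendix.

\begin{lemma}\label{le:bil}
There is a constant $b$ for which the following is NP-hard. The input is a partition $\{1,\dots,J\}=J_1\cup J_2$, an integer vector $c$ with $\|c\|_\infty\le b$, and a symmetric integer matrix $A$ that has absolute row sums at most $b$ and vanishes on $J_1\times J_1$ and $J_2\times J_2$. With
\[
\Psi(w)=c^\top w+\tfrac12w^\top Aw,
\]
the task is to distinguish:
\begin{itemize}[leftmargin=32pt]
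\item[\textup{Yes:}] $\Psi(w)\ge J$ for some $w\in\{0,1\}^J$ with exactly $2J/3$ ones;
\item[\textup{No:}] $\Psi(w)\le-\|w\|_1$ for all $w\in[0,1]^J$.
\end{itemize}
\end{lemma}

We will build a graph in which $f_h$ is close to a multiple of $\Psi$. The candidates lie in a strongly coupled core, whose response hardly depends on $q$. The opinions lie on auxiliary nodes, whose response does depend on $q$. An indefinite $\Gamma$ lets us choose the opinions so that the square terms cancel after integration over $q$, and only a cross term survives. All errors must be proportional to $\|w\|_1$, so that small sets of edges are covered too.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Take $\mu$ and $\mathcal K$ from Lemma~\ref{le:rep}. We use two large integers, first $\tau>b$ and then $N$. Constants in $O(\cdot)$ depend only on $h$ and $b$, and constants in $O_\tau(\cdot)$ may also depend on $\tau$. All estimates are uniform in $q\in\mathcal K$ and in the instance of Lemma~\ref{le:bil}.

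\medskip\noindent\textbf{Step 1: two null vectors.}
Apply Lemma~\ref{le:rep} to $h$ and to $-h$. For some $p$, the matrix $\Gamma=(\Gamma_{ij})_{i,j\le p}$ has eigenvalues of both signs. Take orthogonal eigenvectors $v_\pm$ with $v_\pm^\top\Gamma v_\pm=\pm1$. The vectors $(v_+\pm v_-)/2$ are null for the form $\Gamma$, and their $\Gamma$-product is $1/2$. Let $\nu,\nu'$ be rational vectors within distance $\tau^{-3}$ of these two, and put
\[
\psi(q)=\sum_{j=1}^p\frac{\nu_j}{q+\lambda_j},\qquad\psi'(q)=\sum_{j=1}^p\frac{\nu'_j}{q+\lambda_j}.
\]
Both functions are $O(1)$ on $\mathcal K$, and
\begin{equation}\label{eq:null}
\int\psi^2d\mu=O(\tau^{-3}),\qquad\int\psi'^2d\mu=O(\tau^{-3}),\qquad2\int\psi\psi'\,d\mu=1+O(\tau^{-3}).
\end{equation}

\medskip\noindent\textbf{Step 2: a weighted template.}
The template has nodes $(i,j,\sigma)$ with $1\le i\le J$, $0\le j\le p$ and $\sigma=\pm1$. Its edges have the following integer weights:
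\begin{itemize}[leftmargin=12pt]
\item weight $1$ between $(i,0,\sigma)$ and $(i,j,\sigma)$, for $j\ge1$;
\item weight $j$ between $(i,j,1)$ and $(i,j,-1)$, for $j\ge1$;
\item weight $2\tau^2|A_{ii'}|$ between $(i,0,\sigma)$ and $(i',0,-\sigma\operatorname{sign}A_{ii'})$, for $i<i'$ with $A_{ii'}\ne0$;
\item weight $\tau^2(\tau-\sum_{i'}|A_{ii'}|)$ between $(i,0,1)$ and $(i,0,-1)$.
\end{itemize}
For $w\in[0,1]^J$, let $\hat L_w$ be the Laplacian obtained by adding a further weight $\tau^2w_i$ between $(i,0,1)$ and $(i,0,-1)$ for every $i$. In this proof $W=\diag(w)$ and $M=\tau\Id+A$ are $J\times J$ matrices.

Call a vector \emph{odd} if its value at $(i,j,\sigma)$ is $\sigma(x_j)_i$ for some $x_0,\dots,x_p\in\mathbb C^J$. The matrix $\hat L_w$ preserves odd vectors and acts on them by
\begin{equation}\label{eq:odd}
(\hat L_wx)_0=2\tau^2(M+W)x_0+\sum_{j=1}^p(x_0-x_j),\qquad(\hat L_wx)_j=\lambda_jx_j-x_0\quad(j\ge1).
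\end{equation}
Define $(\alpha_i,\beta_i)=(1,c_i/\tau^2)$ for $i\in J_1$, and $(\alpha_i,\beta_i)=(c_i/\tau^2,1)$ for $i\in J_2$. The opinion vector $\hat s$ is the odd vector with
\[
\hat s_0=0,\qquad\hat s_j=2\tau^2M(\nu_j\alpha+\nu'_j\beta)\quad(j\ge1).
\]
We rescale the opinions into $[0,1]$ at the end. Let
\[
\hat F_q(w)=\hat s^\top\big[(q\Id+\hat L_0)^{-1}-(q\Id+\hat L_w)^{-1}\big]\hat s .
\]

\medskip\noindent\textbf{Step 3: the template computes $\Psi$.}
In this step matrices are measured by their largest absolute row sum, written $\|\cdot\|_\infty$. For any vectors $u,v$ and matrix $Y$ we have
\begin{equation}\label{eq:l1}
|u^\top WYv|\le\|w\|_1\|u\|_\infty\|Y\|_\infty\|v\|_\infty .
\end{equation}
Put
\[
\zeta=\frac1{2\tau^2}\Big(q+p-\sum_{j=1}^p\frac1{q+\lambda_j}\Big)=O(\tau^{-2}).
\]
Eliminating $x_1,\dots,x_p$ in~\eqref{eq:odd} has two consequences. First, on odd vectors the $(0,0)$ block of $(q\Id+\hat L_w)^{-1}$ is $(2\tau^2)^{-1}(M+W+\zeta\Id)^{-1}$. Second, the vector $x=(q\Id+\hat L_0)^{-1}\hat s$ satisfies
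\begin{equation}\label{eq:x0}
x_0=(M+\zeta\Id)^{-1}M(\psi\alpha+\psi'\beta)=\psi\alpha+\psi'\beta+O(\tau^{-3})
\end{equation}
in the maximum norm. Here we used $\|(M+\zeta\Id)^{-1}\|_\infty=O(1/\tau)$. Since $x_j=(\hat s_j+x_0)/(q+\lambda_j)$, we also have $\|x\|_\infty=O_\tau(1)$.

Apply~\eqref{eq:res}. The two values of $\sigma$ contribute equally, so
\[
\hat F_q(w)=4\tau^2\,x_0^\top\big[W-W(M+W+\zeta\Id)^{-1}W\big]x_0 .
\]
Dropping $\zeta$ changes the inverse by $O(\tau^{-4})$. Let $Z=W-W(M+W)^{-1}W$, a symmetric matrix that does not depend on $q$. By~\eqref{eq:l1} and~\eqref{eq:x0},
\[
\hat F_q(w)=4\tau^2(\psi\alpha+\psi'\beta)^\top Z(\psi\alpha+\psi'\beta)+O(\|w\|_1/\tau).
\]
Integrating and using~\eqref{eq:null} and~\eqref{eq:l1} gives
\[
\int\hat F_q(w)\,d\mu(q)=4\tau^2\alpha^\top Z\beta+O(\|w\|_1/\tau).
\]

It remains to evaluate $\alpha^\top Z\beta$. We have $(M+W)^{-1}=\tau^{-1}\Id-\tau^{-2}(A+W)+O(\tau^{-3})$ and $\alpha_i\beta_i=c_i/\tau^2$. Therefore
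\[
\tau^2\alpha^\top Z\beta=c^\top w+(W\alpha)^\top A(W\beta)+O(\|w\|_1/\tau).
\]
Moreover,
\[
(W\alpha)^\top A(W\beta)=\sum_{i\in J_1,\,i'\in J_2}A_{ii'}w_iw_{i'}\big(1+c_ic_{i'}\tau^{-4}\big)=\tfrac12w^\top Aw+O(\|w\|_1/\tau^4).
\]
We now fix $\tau$, depending only on $h$ and $b$, so large that
\begin{equation}\label{eq:template}
\Big|\int\hat F_q(w)\,d\mu(q)-4\Psi(w)\Big|\le\|w\|_1\qquad\text{for all }w\in[0,1]^J.
\end{equation}

\medskip\noindent\textbf{Step 4: a simple unweighted graph.}
Replace every template node by a clique on $N$ nodes. Replace every template edge of weight $a$ by $a$ disjoint perfect matchings between the two cliques. This is $\G$. The candidates form $J$ bundles. Bundle $i$ consists of $\tau^2$ further disjoint perfect matchings between the cliques of $(i,0,1)$ and $(i,0,-1)$. For large $N$, cyclic shifts provide all these matchings. The degrees of $\G$ lie between $N-1$ and $N+O_\tau(1)$.

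Let $U$ be the matrix whose columns are the indicator vectors of the cliques divided by $\sqrt N$. Then $U^\top U=\Id$ and $LU=U\hat L_0$. Give each node the opinion of its template node, so that $s=\sqrt NU\hat s$. It follows that $\tilde x:=R_qs=\sqrt NUx$ has entries $O_\tau(1)$.

Let $T\subseteq E_C$ be arbitrary, let $Y_T$ be the Laplacian of its edges, and let $w_i$ be the fraction of bundle $i$ that it contains. Then
\[
|T|=\tau^2N\|w\|_1,\qquad U^\top Y_TU=\hat L_w-\hat L_0 .
\]
The cliques contribute $N(\Id-UU^\top)$ to $L+Y_T$. The remaining edges have degrees $O_\tau(1)$, so their Laplacian has spectral norm $O_\tau(1)$. With respect to the range of $U$ and its orthogonal complement, we therefore have
\[
q\Id+L+Y_T=\begin{pmatrix}q\Id+\hat L_w&O_\tau(1)\\O_\tau(1)&N\Id+O_\tau(1)\end{pmatrix}
\]
in spectral norm. The upper left block has an inverse of norm $O(1)$, because $\hat L_w\succeq0$ and $\mathcal K$ is at positive distance from $(-\infty,0]$. For large $N$, block inversion gives
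\begin{equation}\label{eq:block}
(q\Id+L+Y_T)^{-1}=U(q\Id+\hat L_w)^{-1}U^\top+O_\tau(1/N)
\end{equation}
in spectral norm. By~\eqref{eq:res},
\[
F_q(T)=\tilde x^\top Y_T\tilde x-(Y_T\tilde x)^\top(q\Id+L+Y_T)^{-1}(Y_T\tilde x).
\]
Substituting the main term of~\eqref{eq:block} gives exactly $N\hat F_q(w)$, by~\eqref{eq:res} for the template. For the error term, note that
\[
\|Y_T\tilde x\|_2^2\le\|Y_T\|_2\sum_{\{u,v\}\in T}|\tilde x_u-\tilde x_v|^2=O_\tau(N\|w\|_1).
\]
Hence $F_q(T)=N\hat F_q(w)+O_\tau(\|w\|_1)$. Integrate, use~\eqref{eq:template}, and fix $N>\delta$ large enough in terms of $\tau$. We obtain
\begin{equation}\label{eq:final}
|f_h(T)-4N\Psi(w)|\le2N\|w\|_1\qquad\text{for every }T\subseteq E_C.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Set $k=\frac23J\tau^2N$. In the Yes case, a union of $2J/3$ whole bundles has $k$ edges and satisfies $f_h(T)\ge2NJ$. In the No case, every nonempty $T$ has $f_h(T)\le-2N\|w\|_1<0$.

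Finally, replace $s$ by $\frac12\one+\theta s$, with a rational $\theta>0$ so small that all opinions lie in $[0,1]$. Since $\|s\|_\infty=O_\tau(1)$, we can choose $\theta$ independently of $N$ and $J$. Every forest matrix fixes $\one$, so this change multiplies $f_h$ by $\theta^2$. As $n=2(p+1)JN$, the claim holds with $\epsilon_0=2\theta^2/(2p+2+\tau^2)$, which does not depend on $\delta$. The reduction uses only finitely many rational constants and runs in polynomial time.
\end{proof}

Consequently, for $0<a\le1$ and $\epsilon<a\epsilon_0$, no polynomial-time algorithm guarantees $f_h(T)\ge a\OPT-\epsilon k$ in case (iii), unless $\mathrm P=\mathrm{NP}$. On a Yes instance its output would have $f_h(T)>0$. By~\eqref{eq:final} it would then satisfy $\Psi(w)>-\|w\|_1$, which is easy to check and is impossible on a No instance. Since $f_h=O(n)$, the same guarantee in expectation would imply $\mathrm{NP}=\mathrm{RP}$.

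\subsection{Operator Monotone Quantities}\label{sec:mon}
Here all candidates will be equally good on their own, and two of them will interfere slightly when they correspond to adjacent nodes of $H$.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)(b)]
Take $\mu\ge0$ on $[q_0,q_1]$; it is nonzero because $h$ is nonconstant. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $h$. Let $H$ be as in~\eqref{eq:gap}. Take two copies of $H$ and join corresponding nodes by enough parallel edges to obtain a $6$-regular multigraph $H'$. It contains $H$ as an induced subgraph. Let $A'$ be its adjacency matrix.

Let $N$ be a large integer. Build a simple graph with one \emph{hub} for each node of $H'$. For every edge of $H'$, add a clique on $\delta$ nodes and join all of them to both hubs of the edge. For every hub, add a private clique on $N\delta$ nodes and join all of them to that hub. Let $\G$ consist of two disjoint copies of this graph, with opinions $1$ on the first copy and $0$ on the second. Its minimum degree is at least $\delta$. For each node of $H$ there is one candidate, which joins its two hubs. Set $k=n_0$.

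Eliminate the clique nodes from $q\Id+L$. In each copy, the Schur complement on the hubs is $\kappa(\Id-\theta A')$, where
\[
\kappa=q+6\delta\,\frac{q+1}{q+2}+N\delta\,\frac q{q+1}=\Theta(N\delta),\qquad\theta=\frac{\delta}{(q+2)\kappa}=\Theta(1/N).
\]
The hub block of $R_q$ in each copy is thus $\kappa^{-1}(\Id+\theta A'+O(\theta^2))$ in spectral norm.

Identify a set $T$ of $k$ candidates with a set of nodes of $H$, and let $e(T)$ count the edges that it spans. Since $s$ is constant on each copy, $y=\one/q$ when the candidates are oriented from the first copy to the second. The matrix $K$ in~\eqref{eq:var} satisfies
\[
\Id+K_{TT}=\frac{\kappa+2}\kappa\Big[\Id+\frac{2\theta}{\kappa+2}A'_{TT}+O\Big(\frac{\theta^2}\kappa\Big)\Big].
\]
Formula~\eqref{eq:var} then gives
\[
F_q(T)=y_T^\top(\Id+K_{TT})^{-1}y_T=\frac{\kappa}{q^2(\kappa+2)}\Big[k-\frac{4\theta}{\kappa+2}\,e(T)+O\Big(\frac{\theta^2k}\kappa\Big)\Big].
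\]
Integrating over $q$, we get
\[
f_h(T)=a_0k-a_1e(T)+O\Big(\frac k{N^3\delta}\Big),
\]
where $a_0=O(1)$ and $a_1=\Theta(1/(N^2\delta))$ do not depend on $T$. Fix $N$, depending only on $h$ and $\gamma$, so that the error is at most $\gamma a_1k/2$.

Suppose that $\is(H)=k$. Then $\OPT\ge a_0k-\gamma a_1k/2$. Let $T$ be feasible with $f_h(T)>\OPT-\gamma a_1k$. By monotonicity we may enlarge it to size $k$, and then $e(T)<2\gamma k$. In the other case of~\eqref{eq:gap}, every $k$-set has $e(T)\ge k-\is(H)\ge2\gamma k$. Finding such a $T$ and counting its edges therefore decides~\eqref{eq:gap}. Since $\OPT=O(k)$ and $a_1=\Theta(1/\delta)$, a small enough $c_2>0$ gives $(1-c_2/\delta)\OPT-c_2k/\delta>\OPT-\gamma a_1k$.
\end{proof}

After halving $c_2$, Markov's inequality applied to $\OPT-f_h(T)$ also excludes this guarantee in expectation, unless $\mathrm{NP}=\mathrm{RP}$. Together with Corollary~\ref{co:pd}, this shows that the best polynomial-time ratio for PDMin is $1-\Theta(1/\delta)$ under that assumption.

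\section{Conclusions}
We classified the quantities $s^\top h(\Om)s$, for real-analytic $h$, by how well they can be reduced with edges from a candidate set. For operator monotone $h$, logarithmically many partial rooted forests come within a factor $1-O(1/\delta)$ of the optimum, up to an additive $\epsilon k$ in expectation, and the order of this loss is optimal when $h$ is nonconstant. For every other $h$, either no edge helps or it is NP-hard to tell whether any set of edges does. The equal weighting in the P-D index is therefore necessary for a worst-case approximation of the decrease.

Several questions remain. We determine the order of the loss $1/\delta$ but not its constant, and the gap $\epsilon_0$ in our reduction is small. The hardness results use a prescribed candidate set, so they do not settle the case in which every missing edge may be added. Directed graphs and non-analytic profiles are also open. The results are theoretical, and we have not tested the algorithms on data.

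\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:rep}}
\begin{proof}
The function $\tilde h(t)=(h(t)-h(0))/t$ is holomorphic near $[0,1]$. Cauchy's formula on a contour around $[0,1]$ gives
\[
h(t)=h(0)+\frac1{2\pi i}\oint\tilde h(\zeta)\frac t{\zeta-t}\,d\zeta .
\]
For $t=1/(1+\lambda)$ we have $t/(\zeta-t)=\zeta^{-1}/(q+\lambda)$, where $q=1-1/\zeta$. Since $\zeta\notin[0,1]$, we have $q\notin(-\infty,0]$. This proves~\eqref{eq:rep}.

Write $h[t,t']=(h(t)-h(t'))/(t-t')$, with $h[t,t]=h'(t)$, and put $t_j=1/(1+\lambda_j)$. By~\eqref{eq:rep}, $\Gamma_{ij}=t_it_j\,h[t_i,t_j]$. These numbers are real and depend only on $h$.

$(1)\Rightarrow(2)$. For a smooth operator monotone function, every matrix $(h[t_i,t_j])$ at interior points is positive semidefinite~\cite[Theorem~V.3.4]{Bh}.

$(3)\Rightarrow(1)$. We have $h(t)=h(0)+\int t/(1+(q-1)t)\,d\mu$. For $q>0$, the map $X\mapsto(X^{-1}+(q-1)\Id)^{-1}$ preserves the order on $0\prec X\preceq\Id$, because inversion reverses it. Singular $X$ follow by continuity.

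$(2)\Rightarrow(3)$. Write $h(t)=\sum_jh_jt^j$ near $0$, so that $h[t,t']=\sum_{i,j\ge0}h_{i+j+1}t^it'^j$. This kernel is positive semidefinite on the points $t_j$, which tend to $0$. The divided difference of order $i$ at $t_m,\dots,t_{m+i}$ is a linear combination of evaluations at these points. Apply those of orders $0,\dots,p$ in both variables. The resulting matrix is positive semidefinite, and it tends to $(h_{i+j+1})_{0\le i,j\le p}$ as $m\to\infty$.

Hamburger's theorem~\cite{Sc} states that a real sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a finite nonnegative measure on $\mathbb R$. So $h_{j+1}=\int x^jd\pi(x)$ for such a measure $\pi$. The coefficients $h_j$ grow at most exponentially, so $\pi$ has compact support. If $\pi=0$, then $h$ is constant and we take $\mu=0$. Otherwise let $x_1$ be the largest point of the support. By analytic continuation,
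\[
h(t)=h(0)+\int\frac t{1-xt}\,d\pi(x)\qquad\text{for }t\in[0,1]\text{ with }x_1t<1 .
\]

Suppose that $x_1\ge1$. At $t\in[0,1/x_1)$, the Taylor coefficient of $h$ of order $j\ge1$ is $\int x^{j-1}(1-xt)^{-j-1}d\pi$. For odd $j$ the integrand is nonnegative, and $\pi$ has mass arbitrarily close to $x_1$. The radius of convergence at $t$ is therefore at most $1/x_1-t$, which tends to $0$ as $t\uparrow1/x_1$. This is impossible, since $h$ is holomorphic on a neighborhood of $[0,1]$. Hence $x_1<1$, and the image of $\pi$ under $q=1-x$ is the required measure.
\end{proof}

\subsection{Proof of Lemma~\ref{le:mirror}}
\begin{proof}
Let $\mathcal R(w)=\eta^{-1}\sum_ew_e\ln w_e$. By the optimality conditions,~\eqref{eq:step} maximizes $\langle\sum_{i<t}g^i,w\rangle-\mathcal R(w)$ over $\mathcal W$. The function $\mathcal R$ varies by $\eta^{-1}k\ln(M/k)$ on $\mathcal W$. It is $1/(\eta k)$-strongly convex in the $\ell_1$ norm, because $\sum_ev_e^2/w_e\ge\|v\|_1^2/k$.

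The regret of follow-the-regularized-leader on $l$ linear functions with Lipschitz constant $1$ is at most the variation of $\mathcal R$ plus $l$ divided by its strong convexity constant~\cite[Theorem~2.11]{Sh}. For a maximizer $w^*$ of $F$, we thus always have
\[
\sum_{t=1}^l\langle g^t,w^*-w^t\rangle\le\eta^{-1}k\ln(M/k)+\eta kl=2k\sqrt{l\ln(M/k)}.
\]
By concavity, the expectation of the left side is at least $l\,(F(w^*)-\Ex F(\bar w))/\Lambda$. This proves the guarantee.

The sum of the entries in~\eqref{eq:step} is a nondecreasing piecewise linear function of $\chi_t$ with $M$ known breakpoints. Repeated median selection among the breakpoints finds $\chi_t$ in $O(M)$ time.
\end{proof}

\subsection{Proof of Lemma~\ref{le:pivot}}
The procedure is that of~\cite{DT}. The covariance bound also follows from its strong Rayleigh property~\cite{BJ}; we give a direct argument.

\begin{proof}
We use induction on the number of fractional entries, for all vectors in the unit cube with an integer sum. If there is none, put $X=w$. Otherwise there are at least two, say $w_1$ and $w_2$. Replace them by a single entry as follows, round the shorter vector recursively, and let $Y$ be the rounded value of the new entry. Independently draw an index $i\in\{1,2\}$ and put $X_i=Y$.
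\begin{itemize}[leftmargin=12pt]
\item If $w_1+w_2\le1$, let $\sigma=w_1+w_2$. The new entry is $\sigma$, we take $\Pr[i=1]=w_1/\sigma$, and we put $X_{3-i}=0$.
\item Otherwise let $\sigma=2-w_1-w_2$. The new entry is $1-\sigma$, we take $\Pr[i=1]=(1-w_1)/\sigma$, and we put $X_{3-i}=1$.
\end{itemize}
This preserves the sum and the marginals, and takes constant time per entry.

Fix a vector $v$ and let $\bar v=\Ex v_i$. Conditioning on the recursive outcome gives, in both cases,
\[
\Var(v^\top X)=\Var\Big(\bar vY+\sum_{e>2}v_eX_e\Big)+\sigma\Var(v_i).
\]
By induction it suffices to prove $(\Ex Y)\bar v^2+\sigma\Var(v_i)\le w_1v_1^2+w_2v_2^2$. In the first case this is an equality. In the second, the right side equals $(1-\sigma)(v_1^2+v_2^2)+\sigma\Ex v_{3-i}^2$. The claim follows from $\bar v^2\le v_1^2+v_2^2$ and $\Var(v_i)=\Var(v_{3-i})\le\Ex v_{3-i}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:bil}}
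\begin{proof}
Let $H$ be as in~\eqref{eq:gap}. On its node set, construct in polynomial time a loopless multigraph $\mathcal E$ of bounded degree in which every set $U$ has at least $\min\{|U|,3n_0-|U|\}$ outgoing edges. Explicit expanders of every order exist (see~\cite{Di}), and repeating each edge a constant number of times gives this bound. Let $a=6/\gamma$. For $v=(x,u)\in\{0,1\}^{3n_0}\times\{0,1\}^{3n_0}$ define
\[
\Psi_0(v)=\sum_ix_i-\sum_{ij\in E(H)}x_ix_j-\frac{1-\gamma}3\sum_iu_i-a\sum_ix_i(1-u_i)-a\sum_{ij\in\mathcal E}(u_i+u_j-2u_iu_j).
\]

If $\is(H)=n_0$, let $x$ indicate a maximum independent set and let $u=\one$. Then $\Psi_0(v)=\gamma n_0$, and $v$ has $4n_0$ ones.

Now let $\is(H)\le(1-2\gamma)n_0$, and let $X,U$ be the supports of $x,u$. The first two terms of $\Psi_0$ total at most $\min\{|X|,\is(H)\}$, and the last two terms are nonpositive. If $|U|\ge(1-\gamma/2)3n_0$, then
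\[
\Psi_0(v)\le(1-2\gamma)n_0-(1-\gamma)(1-\gamma/2)n_0\le-\frac{\gamma n_0}2\le-\frac\gamma{12}\|v\|_1 .
\]
Otherwise at least $\gamma|U|/2$ edges of $\mathcal E$ leave $U$, and
\[
\Psi_0(v)\le|X|-a|X\setminus U|-3|U|\le-|X|-|U|=-\|v\|_1 .
\]
So $\Psi_0(v)\le-\frac\gamma{12}\|v\|_1$ for every $v$.

To make the function bipartite, write $\Psi_0(v)=c_0^\top v+v^\top A_0v$. The entries of $c_0$ and the absolute row and column sums of $A_0$ are bounded by a constant integer $a'$. With a second copy $v'$ of the variables, put
\[
\Psi_1(v,v')=c_0^\top v+v^\top A_0v'-(a'+1)\sum_i(v_i+v_i'-2v_iv_i').
\]
There are $J=12n_0$ variables. On Boolean vectors, $\Psi_1(v,v')\le\Psi_0(v)-\|v-v'\|_1$, with equality when $v=v'$.

In the first case of~\eqref{eq:gap}, the vector $w=(v,v)$ has $2J/3$ ones and $\Psi_1(w)=\gamma J/12$. In the second case, $\|v\|_1+\|v'\|_1\le2\|v\|_1+\|v-v'\|_1$ gives $\Psi_1(w)\le-\frac\gamma{24}\|w\|_1$ for every Boolean $w$. Both sides are affine in each coordinate, so this inequality holds on all of $[0,1]^J$. Let $\Psi$ be $\Psi_1$ multiplied by a fixed integer that is at least $24/\gamma$ and clears all denominators.
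\end{proof}

\end{document}
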